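# Diagonal Preconditioning of Random Designs: Exact Condition Numbers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Qu, Ye and Zhou compare the condition numbers of an $n\times p$ random design, before and after column normalization, with their population values. Their error is of order $\sqrt{p/n}$, so it does not vanish when $p$ is proportional to $n$, and their theorem does not cover the optimal diagonal preconditioner. For Gaussian rows with arbitrary covariance, we determine the condition number up to a factor $1+o(1)$ without preconditioning, after column normalization, and after optimal diagonal preconditioning. The last case is the main result: the value of this random semidefinite problem is given by a matrix version of Gordon's auxiliary problem. We deduce an explicit formula when there are no outlying eigenvalues, the limit for factor models, and a sharp threshold at which column normalization stops being optimal. For general sub-Gaussian rows we give a bound that adapts to the spectrum.

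*Key words:* Diagonal Preconditioning, Condition Number, Random Matrices, Semidefinite Programming, Gaussian Comparison.

## 1. Introduction

Rescaling the columns of a data matrix is among the cheapest ways to accelerate a least squares solver. For a design $X\in\mathbb R^{n\times p}$, conjugate gradients needs on the order of $\sqrt{\kappa(X^TX)}$ steps per digit of accuracy, where $\kappa$ is the ratio of the extreme eigenvalues. Two rescalings are of particular interest:

- Column normalization divides each column of $X$ by its Euclidean norm. We call the result $X_0$.
- Optimal diagonal preconditioning attains $\kappa^*(X^TX)$, where $\kappa^*(M)=\min_D\kappa(DMD)$ over positive diagonal $D$.

Suppose the rows are i.i.d. and sub-Gaussian, with covariance matrix $\Sigma$ and correlation matrix $R$. Theorem 1 of Qu et al. (2020) bounds

$$\left|\frac{\kappa(X^TX)}{\kappa(\Sigma)}-\frac{\kappa(X_0^TX_0)}{\kappa(R)}\right| \tag{1}$$

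by a quantity of order $\sqrt{p/n}$. When $p/n$ stays bounded away from zero, this leaves open what column normalization achieves and how much more the optimal preconditioner achieves.

The first question concerns essentially one fixed scaling, and much is known about it. The edges of a sample covariance spectrum were located by Silverstein and Choi (1995), Bai and Silverstein (1998) and Baik and Silverstein (2006), and nonasymptotically by Bandeira et al. (2024). El Karoui (2009) and Heiny (2022) transfer such results to sample correlation matrices. Lin et al. (2026) and Li et al. (2026) treat independent heavy-tailed entries.

These results do not answer the second question, because the optimal preconditioner has $p$ parameters fitted to the sample. The known comparisons are worst-case: $\kappa(X_0^TX_0)$ is at most $p\kappa^*$ (van der Sluis (1969)) and at most $(\kappa^*)^2$ (Jambulapati et al. (2023)). The closest probabilistic work concerns the max-cut relaxation on a spiked Wigner matrix. Montanari and Sen (2016) found its value below the spectral threshold, and Javanmard et al. (2016) predicted its value above the threshold by the replica method. The convex Gaussian min-max theorem (Stojnic (2013), Thrampoulidis et al. (2015)) does not apply directly, since our problem is convex in a matrix variable and not in the vectors that multiply the Gaussian matrix.

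In this paper we determine $\kappa^*(X^TX)$ to first order for every Gaussian design with $p/n$ bounded away from one, with no restriction on $\Sigma$. We know of no earlier result of this kind. Section 2 states this law together with a bound for general sub-Gaussian rows. Section 3 evaluates the law and compares the two preconditioners.

## 2. Concentration of Preconditioned Condition Numbers

Throughout, a matrix or vector is called *Gaussian* if its entries are i.i.d. $N(0,1/n)$. We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean, operator and Frobenius norms.

### 2.1. The Exact Law for Gaussian Designs

We need two deterministic quantities. The first is the classical edge formula.

**DEFINITION 1.** Let $A\succ0$ have eigenvalues $a_1\ge\dots\ge a_p$, and let $N>p$. Put

$$\psi(\omega)=\omega\Big(1+\frac1N\sum_j\frac{a_j}{\omega-a_j}\Big),\qquad \lambda_+=\min_{\omega>a_1}\psi(\omega),\qquad \lambda_-=\max_{0<\omega<a_p}\psi(\omega).$$

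Let $\omega_\pm$ be the extremizers, and set $\kappa_N(A)=\lambda_+/\lambda_-$.

Testing $\omega=a_1(1+\sqrt{p/N})$ and $\omega=a_p(1-\sqrt{p/N})$ gives

$$1\le\lambda_+/a_1\le(1+\sqrt{p/N})^2,\qquad (1-\sqrt{p/N})^2\le\lambda_-/a_p\le1. \tag{2}$$

Call nonzero matrices $U,V$ with $p$ rows *balanced* if $\operatorname{diag}(UU^T)=\operatorname{diag}(VV^T)$. Semidefinite duality (Appendix A) gives

$$\kappa^*(M)=\sup_{U,V\text{ balanced}}\frac{\operatorname{tr}U^TMU}{\operatorname{tr}V^TMV}. \tag{3}$$

The second quantity perturbs the population version of (3) by $k$ Gaussian vectors.

**DEFINITION 2.** For $H\in\mathbb R^{p\times k}$ with $\|H\|<1$, let

$$\mathcal K(\Sigma,H)=\sup\frac{\|(\Xi+H)^T\Sigma^{1/2}U\|_F^2}{\|(\Xi+H)^T\Sigma^{1/2}V\|_F^2}.$$

The supremum is over $\Xi,U,V\in\mathbb R^{p\times k}$ such that $\Xi^T\Xi=I$, the pair $U,V$ is balanced, and the columns of $\Sigma^{1/2}U$ and $\Sigma^{1/2}V$ lie in the range of $\Xi$. Set $\mathcal K=\infty$ if $\|H\|\ge1$. Let $\kappa^*_{n,k}(\Sigma)$ be a median of $\mathcal K(\Sigma,H)$ for Gaussian $H$.

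**THEOREM 1.** *For each $\gamma\in(0,1)$ there are $C$ and $n_0$ with the following property. Let $n\ge n_0$, $\sqrt n\le p\le(1-\gamma)n$, $\varepsilon=n^{-1/100}$ and $1\le k\le\varepsilon^{-2}$. Let $X$ have i.i.d. $N(0,\Sigma)$ rows, where $\Sigma\succ0$ is arbitrary. With probability at least $1-e^{-\sqrt n}$,*

$$\left|\frac{\kappa(X^TX)}{\kappa_n(\Sigma)}-1\right|+\left|\frac{\kappa(X_0^TX_0)}{\kappa_n(R)}-1\right|\le C\varepsilon \tag{a}$$

*and*

$$1-\frac C{\sqrt k}\le\frac{\kappa^*_{n,k}(\Sigma)}{\kappa^*(X^TX)}\le1+C\varepsilon. \tag{b}$$

*Proof.* See Appendix B.

Part (b) is the main contribution. The number of Gaussian vectors needed for a given accuracy does not depend on $n$, $p$ or $\Sigma$. Part (a) is the classical edge law with a relative error that is uniform in $\Sigma$, and we claim little novelty for it.

**Proof Strategy.** We use an algorithm in place of a comparison inequality.

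- A procedure that knows $\Sigma$ finds a near-optimal preconditioner and a near-optimal pair in (3) from $n^{1/8}$ matrix-vector products.
- These products reveal Gaussian vectors that turn the pair into a feasible point of Definition 2. This gives the left inequality in (b).
- Conversely, given any feasible point of Definition 2, we answer the procedure's queries with exactly the right distribution while nearly preserving that point's quadratic form.
- The resulting preconditioner is independent of the unexplored part of the matrix. An estimate for one fixed matrix then gives the right inequality.

**REMARK 1.** Part (a) evaluates (1), which need not be small. If $\Sigma=\operatorname{diag}(2^{-j})$ and $p/n\to y\in(0,1)$, the two ratios in (1) tend to $1/(1-y)$ and $(1+\sqrt y)^2/(1-\sqrt y)^2$.

### 2.2. Sub-Gaussian Designs

No exact law can cover all sub-Gaussian rows. Multiplying each Gaussian row by $0$ or $\sqrt2$ at random preserves $\Sigma$ but halves the effective sample size. However, the edge formula remains an upper bound once $n$ is reduced by a constant factor.

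**THEOREM 2.** *There are absolute constants $c,C>0$ such that the following holds. Let the rows be i.i.d. and centered, with $\|\langle X_i,v\rangle\|_{\psi_2}\le K(v^T\Sigma v)^{1/2}$ for all $v$. Put $N=cn/K^4$, assume $N\ge4p$ and $1\le t\le N$, and let $\delta=\sqrt{t/N}$. With probability at least $1-Ce^{-t}$,*

$$\begin{aligned}
e^{-\delta}\kappa(\Sigma)&\le\kappa(X^TX)\le e^\delta\kappa_N(\Sigma),\\
e^{-\delta}\kappa(R)&\le\kappa(X_0^TX_0)\le e^\delta\kappa_N(R),\\
e^{-\delta}\kappa^*(\Sigma)&\le\kappa^*(X^TX)\le e^\delta\min_D\kappa_N(D\Sigma D).
\end{aligned}$$

*Proof.* See Appendix C.

By (2), this recovers the order $K^2\sqrt{(p+t)/n}$ for (1). Suppose the extreme eigenvalues of $\Sigma$ and $R$ are simple and separated from the rest by a fixed relative gap. Testing $\omega=a_1(1+N^{-1/2})$ and $\omega=a_p(1-N^{-1/2})$ then improves the order to $p/N+\delta$.

We measure $K$ relative to $\Sigma$. Qu et al. (2020) use the absolute sub-Gaussian norm, but the lower singular value bound in their proof presupposes $\Sigma\succeq I$. In that case our $K$ is no larger than theirs.

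## 3. Optimal Preconditioning versus Column Normalization

All limits in this section are in probability, along sequences of models satisfying Theorem 1.

### 3.1. Spectra without Outliers

Take $N=n$ in Definition 1. The equations $\psi'(\omega_\pm)=0$ say that the weights $a_j^2/(n(\omega_\pm-a_j)^2)$ sum to one for each sign. Let $\iota$ be the largest of these $2p$ weights, and put

$$\rho_\pm=\frac{A(\omega_\pm I-A)^{-2}}{\operatorname{tr}A(\omega_\pm I-A)^{-2}}.$$

**COROLLARY 1.** *Let $A=D\Sigma D$ for a deterministic positive diagonal $D$. If $\iota\to0$ and $\|\operatorname{diag}(\rho_+-\rho_-)\|_1\to0$, then $\kappa^*(X^TX)/\kappa_n(A)\to1$.*

*Proof.* Replacing $X$ by $XD$, assume $\Sigma=A$. The upper bound follows from (a).

For the lower bound, put $\tau_\pm=\lambda_\pm/\omega_\pm$. These are bounded away from zero by (2). Definition 1 and $\psi'(\omega_\pm)=0$ give

$$\tfrac1n\operatorname{tr}A(\omega_\pm I-A)^{-1}=\tau_\pm-1,\qquad \tfrac1n\operatorname{tr}A(\omega_\pm I-A)^{-2}=\tau_\pm/\omega_\pm .$$

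Fix $d$, take $k=3d$, and split $H=[H_+,H_-,H']$ into blocks of width $d$. Let $Y_\pm=A(\omega_\pm I-A)^{-1}H_\pm$ and $Y=[Y_+,Y_-]$. Then $\mathbb EY^TY=I$. The entries of $Y^TY$ have variance at most $2\iota$, and those of $H^TY$ have variance at most $2/n$. Hence every orthonormal $\Xi$ whose first $2d$ columns are $Y(Y^TY)^{-1/2}$ satisfies

$$\|(\Xi+H)^TY_\pm\|_F^2=d\tau_\pm^2+o(1).$$

Define $U_0$ and $V$ as $(\omega_\pm/(d\tau_\pm))^{1/2}A^{-1/2}Y_\pm$, with the signs $+$ and $-$ respectively. Their columns are i.i.d. $N(0,\rho_\pm/d)$. They give numerator $(1+o(1))\lambda_+$ and denominator $(1+o(1))\lambda_-$ in Definition 2.

Replace $U_0$ by the balanced matrix $U$ of Lemma 1 in Appendix A, and choose the last $d$ columns of $\Xi$ so that its range contains $A^{1/2}U$. The square root of the numerator changes by at most $2\sqrt{\lambda_+}\|U-U_0\|_F$. Thus $\kappa^*_{n,3d}(A)\ge(1-Cd^{-1/2}-o(1))\kappa_n(A)$. Apply (b) and let $d\to\infty$. ∎

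The vector $\operatorname{diag}(\rho_+-\rho_-)$ is the gradient at zero of $\log\kappa_n(e^{x/2}Ae^{x/2})$ over diagonal $x$. Therefore $\kappa^*(X^TX)\sim\min_D\kappa_n(D\Sigma D)$ whenever the minimizing scaling has $\iota\to0$. If $R$ is circulant, both diagonals are constant for $A=R$, so column normalization is asymptotically optimal as soon as $\iota\to0$.

### 3.2. Factor Models

With outliers the answer changes, because the preconditioner can exploit the noise in the outlying eigenvectors.

**COROLLARY 2.** *Let $\Sigma=\Psi(I+FF^T/p)\Psi$, where $\Psi$ is positive diagonal and $F\in\mathbb R^{p\times r}$ with $r$ fixed. Suppose $p/n\to y\in(0,1)$ and the empirical law of the rows $f_j$ of $F$ converges to that of a random vector $f$ in the Wasserstein distance $W_2$. Then*

$$\kappa^*(X^TX)\to\sup\frac{\|(I+\sqrt y\,\mathbb Egx^T)B_+\|_F^2}{\|(I+\sqrt y\,\mathbb Egx^T)B_-\|_F^2}. \tag{4}$$

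*Here $g\sim N(0,I_k)$ is independent of $f$. The supremum is over $k\ge1$, random vectors $x\in\mathbb R^k$ coupled with $(f,g)$, and nonzero $B_\pm\in\mathbb R^{k\times k}$, subject to*

$$\mathbb Exx^T+\mathbb E[xf^T]\,\mathbb E[fx^T]=I,\qquad |B_+^Tx|=|B_-^Tx|\ \text{ almost surely.}$$

*Proof.* Assume $\Psi=I$ and fix $k$. In Definition 2, let $x_j$ be the rows of $\sqrt p\,\Sigma^{-1/2}\Xi$ and $g_j$ the rows of $\sqrt nH$. Write $\Sigma^{1/2}U=\Xi B_+$ and $\Sigma^{1/2}V=\Xi B_-$. The constraints become those of (4) for the empirical law of $(f_j,g_j,x_j)$. Since $\|(\Sigma^{1/2}-I)H\|_F\to0$, we have, uniformly in $\Xi$,

$$H^T\Xi=\sqrt y\,\frac1p\sum_jg_jx_j^T+o(1).$$

The empirical law of $(f_j,g_j)$ converges in $W_2$ to that of $(f,g)$. Couple $(f,g)$ with a uniform index $J$ so that $\mathbb E|(f,g)-(f_J,g_J)|^2\to0$.

Given feasible $(x_j)$, the vector $x=x_J$ reproduces all the moments above up to $o(1)$. Conversely, given a feasible $x$, draw the $x_j$ independently from the laws of $x$ given $J=j$. Truncation of $x$ and Chebyshev's inequality show that the moments are again reproduced up to $o(1)$.

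In both directions the balance constraint holds exactly, and the left side of the normalization equals some $Q=I+o(1)$. Replacing $(x,B_\pm)$ by $(Q^{-1/2}x,Q^{1/2}B_\pm)$ restores feasibility. These errors change the ratio by a factor $1+o(1)$, because $\|\sqrt y\,\mathbb Egx^T\|\le\sqrt y<1$. So $\kappa^*_{n,k}(\Sigma)$ converges to the supremum in (4) at fixed $k$. Apply (b) and let $k\to\infty$. ∎

**COROLLARY 3.** *Let $\Sigma=I+\theta\mathbf 1\mathbf 1^T/p$ with $\theta\ge0$ fixed, and let $p/n\to y\in(0,1)$. Then $\kappa^*(X^TX)/\kappa(X_0^TX_0)$ converges. The limit is $1$ if $\theta\le\sqrt y$, and is strictly less than $1$ if $\theta>\sqrt y$.*

*Proof.* By (a), $\kappa(X_0^TX_0)\to\lambda/(1-\sqrt y)^2$. Here $\lambda=(1+\sqrt y)^2$ if $\theta\le\sqrt y$, and $\lambda=(1+\theta)(1+y/\theta)$ otherwise. We use (4) with $f=\sqrt\theta$.

Split $g=(g',g'')\in\mathbb R^{2d}$ and take $x=\sqrt d\,(g'/|g'|,-g''/|g''|)$. Let $B_\pm$ project onto the two halves. As $d\to\infty$, the ratio tends to $(1+\sqrt y)^2/(1-\sqrt y)^2$. This settles the case $\theta\le\sqrt y$.

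Now let $\theta>\sqrt y$. For a feasible point put $u=B_+^Tx$ and $v=B_-^Tx$, scaled so that $\mathbb E|u|^2=\mathbb E|v|^2=1$. Let $m=\mathbb Eu$, $J_u=\mathbb Egu^T$ and $J_v=\mathbb Egv^T$. Then

$$B_+^TB_+=\mathbb Euu^T+\theta mm^T,\qquad |m|^2+\|J_u\|_F^2\le1,\qquad \|J_v\|_F\le1.$$

Consequently

$$\|B_++\sqrt yJ_u\|_F\le\sqrt{1+\theta|m|^2}+\sqrt{y(1-|m|^2)}\le\sqrt\lambda,\qquad \|B_-+\sqrt yJ_v\|_F\ge1-\sqrt y.$$

The middle expression equals $\sqrt\lambda$ only at $|m|^2=(\theta^2-y)/(\theta^2+\theta y)\in(0,1)$.

Suppose the ratio approaches $\lambda/(1-\sqrt y)^2$ along a sequence of feasible points. Then all these inequalities are asymptotically tight. So $|m|$ has a limit in $(0,1)$, both $u-m-J_u^Tg$ and $v-J_v^Tg$ tend to zero in $L^2$, and

$$\big\|B_+/\|B_+\|_F-J_u/\|J_u\|_F\big\|_F\to0.$$

Since $|u|=|v|$, the function $|m+J_u^Tg|^2-|J_v^Tg|^2$ tends to zero in $L^1$. So does its odd part $2g^TJ_um$. Thus $J_um\to0$, and hence $B_+m\to0$. This contradicts $|B_+m|^2\ge\mathbb E(m^Tu)^2\ge|m|^4$. ∎

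**REMARK 2.** In this model no deterministic scaling asymptotically beats column normalization. If $D\preceq X^TX\preceq\kappa D$ holds with probability $1-o(1/p)$, then with high probability it holds for all cyclic shifts of $D$. It therefore holds for their average, which is a multiple of $I$. So for $\theta>\sqrt y$, the quantity in Definition 2 cannot be replaced by $\min_D\kappa_n(D\Sigma D)$.

## 4. Conclusion

For Gaussian designs we have replaced a comparison with error $\sqrt{p/n}$ by an exact law that also covers the optimal diagonal preconditioner. For general $\Sigma$ the answer is a variational problem, which simplifies for spectra without outliers and for factor models. We have not optimized the exponent $1/100$. We have also not proved the exact law for non-Gaussian designs, for which we have only Theorem 2.

## Appendix A: Basic Facts

In Appendices A and B, the positive constants $c,C$ depend only on $\gamma$, and $n$ is large. Write $X=\sqrt n\,G\Sigma^{1/2}$ with $G$ Gaussian, and put

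$$S=G^TG,\qquad M=\Sigma^{1/2}S\Sigma^{1/2},\qquad T=\lfloor n^{1/8}\rfloor.$$

**Duality.** The number $\kappa^*(M)$ is the least $\kappa$ for which some diagonal $D$ satisfies $D\preceq M\preceq\kappa D$. Balanced pairs have $\operatorname{tr}U^TDU=\operatorname{tr}V^TDV$, so every ratio in (3) is at most $\kappa^*(M)$. If $0<\kappa<\kappa^*(M)$, separation gives nonzero $Y,Z\succeq0$ with $\operatorname{diag}Z=\kappa\operatorname{diag}Y$ and $\operatorname{tr}ZM\le\operatorname{tr}YM$. Taking $UU^T=\kappa Y$ and $VV^T=Z$ proves (3).

**Concentration.** Let $H$ be $p\times k$ Gaussian. The standard singular value bounds give

$$cI\preceq S\preceq5I,\qquad \|H\|\le1-c, \tag{5}$$

except with probability $Ce^{-cn}$. A function of a Gaussian matrix that is $\Lambda$-Lipschitz in Frobenius norm has variance at most $\Lambda^2/n$. It differs from its median by more than $\Lambda t$ with probability at most $2e^{-nt^2/2}$.

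If $G$ and $\bar G$ both satisfy (5), then $|Gu|\le(1+C\|G-\bar G\|)|\bar Gu|$ for all $u$. So the logarithms of $\lambda_{\max}(M)$, $\lambda_{\min}(M)$ and $\kappa^*(M)$ are $C$-Lipschitz on this set, and they have Lipschitz extensions. Each of the three quantities is therefore within a factor $1\pm\varepsilon$ of its median, except with probability $Ce^{-cn\varepsilon^2}$. **It thus suffices to prove Theorem 1 for medians.**

**Gordon's inequality** (Gordon (1985)). For continuous $\varphi$, $\sigma=\pm1$ and a Gaussian vector $g$,

$$\mathbb E\max_{|u|=1}\sigma\big(|Gu|-\varphi(u)\big)\le\mathbb E\max_{|u|=1}\sigma\big(1+g^Tu-\varphi(u)\big)+1/n. \tag{6}$$

**Talagrand's inequality** (Talagrand (1996)). Suppose the law of a random matrix $Y$ has relative entropy at most $h$ with respect to the Gaussian law. Then $Y$ can be coupled with a Gaussian matrix $\tilde Y$ so that $\mathbb E\|Y-\tilde Y\|_F^2\le2h/n$.

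The next lemma enforces the diagonal constraint by rescaling rows, a device also used by Montanari and Sen (2016).

**Lemma 1.** *Let $\rho_\pm\succ0$ have trace one. Let $U_0$ and $V$ have $d$ i.i.d. columns with laws $N(0,\rho_+/d)$ and $N(0,\rho_-/d)$ respectively. Obtain $U$ by rescaling each row of $U_0$ to the length of the same row of $V$. Then $U,V$ are balanced, and*

$$\mathbb E\|U-U_0\|_F^2\le3\|\operatorname{diag}(\rho_+-\rho_-)\|_1+12/d.$$

*Proof.* The squared distance is the sum of the squared differences of row lengths. The squared row lengths have laws $(\rho_\pm)_{jj}\chi_d^2/d$. Now use $\mathbb E(\sqrt{\chi^2_d/d}-1)^2\le2/d$ and $(\sqrt a-\sqrt b)^2\le|a-b|$. ∎

## Appendix B: Proof of the Exact Law

### B.1. One Fixed Matrix

Let $Z$ be a deterministic symmetric matrix, $P$ a deterministic orthogonal projection, and $\sigma=\pm1$. Call $\tau\in[\varepsilon^2,\varepsilon^{-2}]$ a *$\sigma$-certificate* for $(Z,P)$ if

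$$\sigma(Z-\tau P)\succeq\tfrac\varepsilon2I\quad\text{and}\quad \sigma(\alpha-1+1/\tau)\le n^{-1/3},\qquad\text{where } \alpha=\tfrac1n\operatorname{tr}P(Z-\tau P)^{-1}.$$

**Lemma 2.** *Suppose a $\sigma$-certificate exists, and let $H$ be $p\times k$ Gaussian. With probability $1-o(1)$, for all $u$ and all real $b$ with $|b|\le|H^TPu|$,*

$$\sigma(|Pu|+b)^2\le\sigma u^TZu+\varepsilon|u|^2.$$

*Proof.* We have

$$\mathbb E\|H^TP(Z-\tau P)^{-1}PH-\alpha I\|_F^2\le 8k^2/(n\varepsilon^2),$$

so this norm is at most $n^{-1/3}$ with probability $1-o(1)$. Put $\alpha'=1-1/\tau+2\sigma n^{-1/3}$. Then $\sigma\alpha'\ge|\alpha|+n^{-1/3}$, $\alpha'<1$, and $|(1-\alpha')^{-1}-\tau|\le\varepsilon$. Cauchy–Schwarz gives

$$b^2\le|\alpha'|\cdot\sigma u^T(Z-\tau P)u.$$

With $a=|Pu|$, the identity

$$\frac{a^2}{1-\alpha'}+\frac{b^2}{\alpha'}-(a+b)^2=\frac{(\alpha'a-(1-\alpha')b)^2}{\alpha'(1-\alpha')}$$

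shows that $\sigma(a+b)^2\le\sigma a^2/(1-\alpha')+b^2/|\alpha'|$. Substituting the previous bounds finishes the proof. ∎

**Lemma 3.** *Let $W=P\bar G^T\bar GP$, where $\bar G$ is $n'\times p$ Gaussian and $n-T\le n'\le n$. If $\sigma(Z-W)\succeq3\varepsilon I$ with probability at least $1/4$, then a $\sigma$-certificate exists.*

*Proof.* We use the usual resolvent computation with a cutoff. Let $\phi(t)=\min(1,\max(t,0))$ and

$$\xi=\phi\big(\lambda_{\min}(\sigma(Z-W))/\varepsilon-1\big)\,\phi(4-\|\bar G\|).$$

This function is $C/\varepsilon$-Lipschitz. It equals one on the $c\varepsilon$-neighborhood of $\{\sigma(Z-W)\succeq3\varepsilon I,\ \|\bar G\|\le5/2\}$, a set of probability at least $1/5$. Hence $\mathbb P(\xi\ne1)\le Ce^{-cn\varepsilon^2}$. Where $\xi>0$, the resolvent $\mathcal R=(Z-W)^{-1}$ satisfies $0\prec\sigma\mathcal R\preceq I/\varepsilon$.

Let $\zeta=\xi\,(n'+\operatorname{tr}W\mathcal R)/n$. Gaussian integration by parts in each row of $\bar G$ gives

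$$\mathbb E[\xi W\mathcal R]=P\,\mathbb E[\zeta\mathcal R]+\tfrac1nP\,\mathbb E[\xi\mathcal RW\mathcal R]+O(1/n).$$

Errors are in operator norm, and the last term absorbs the exponentially small contribution of $\nabla\xi$.

The function $\zeta$ is $C\varepsilon^{-2}$-Lipschitz, so its variance is at most $C\varepsilon^{-4}/n$. Put $\tau=\mathbb E\zeta$, $\bar{\mathcal R}=\mathbb E[\xi\mathcal R]$ and $\eta=\varepsilon^{-3}n^{-1/2}$. Then $|\tau|\le C/\varepsilon$, and

$$\mathbb E[\xi W\mathcal R]=\tau P\bar{\mathcal R}+O(\eta). \tag{7}$$

Since $Z\mathcal R=I+W\mathcal R$, it follows that $(Z-\tau P)\bar{\mathcal R}=I+O(\eta)$. Testing this on unit eigenvectors of $Z-\tau P$, and using $0\preceq\sigma\bar{\mathcal R}\preceq I/\varepsilon$, gives $\sigma(Z-\tau P)\succeq\varepsilon I/2$. Thus $|\alpha|\le2/\varepsilon$ and $\bar{\mathcal R}=(Z-\tau P)^{-1}+O(\eta/\varepsilon)$.

Taking the trace of (7) and dividing by $n$ now yields

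$$\tau(1-\alpha)=1+O(\eta/\varepsilon^2).$$

If $\sigma=1$ then $\zeta\ge0$, and if $\sigma=-1$ then $\alpha\le0$. In both cases $\tau>0$, and so $\tau\ge c\varepsilon$. Therefore $|\alpha-1+1/\tau|\le C\varepsilon^{-6}n^{-1/2}\le n^{-1/3}$. ∎

**Proof of Theorem 1(a).** Let $\mu_+$ and $\mu_-$ be medians of $\lambda_{\max}(M)$ and $\lambda_{\min}(M)$. Use Definition 1 with $A=\Sigma$ and $N=n$.

First put $\lambda=(1+\sigma C\varepsilon)\mu_\sigma$. With probability at least $1/4$,

$$\sigma(\lambda\Sigma^{-1}-S)\succeq C\varepsilon S\succeq3\varepsilon I.$$

Lemma 3 gives a certificate $\tau$ for $(\lambda\Sigma^{-1},I)$. The number $\omega=\lambda/\tau$ satisfies $\sigma(\omega-a_j)>0$ for all $j$, and $\psi(\omega)=\lambda(\alpha+1/\tau)$. Hence $\lambda_+\le(1+C\varepsilon)\mu_+$ and $\lambda_-\ge(1-C\varepsilon)\mu_-$.

Next put $Z=\lambda_\sigma\Sigma^{-1}$ and $\tau=\lambda_\sigma/\omega_\sigma\in[c,4]$. Then $\sigma(Z-\tau I)\succ0$ and $\frac1n\operatorname{tr}(Z-\tau I)^{-1}=1-1/\tau$. So $\tau$ is a certificate for $(Z+\sigma\varepsilon I,I)$.

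Take $\varphi(u)=(u^TZu)^{1/2}$ in (6). By Lemma 2 with $k=1$ and by (5), the maximum on the right is at most $C\varepsilon$ with probability $1-o(1)$. Both maxima in (6) are $1$-Lipschitz functions of their Gaussian arguments, so the maximum on the left is also at most $C\varepsilon$ with probability $1-o(1)$. As $|Gu|\ge c$ on the sphere, we obtain $\mu_+\le(1+C\varepsilon)\lambda_+$ and $\mu_-\ge(1-C\varepsilon)\lambda_-$.

This proves the claim for $X$. All squared column norms lie within a factor $1\pm\varepsilon$ of $n\Sigma_{jj}$, except with probability $2pe^{-cn\varepsilon^2}$. Applying the claim to $X\operatorname{diag}(\Sigma)^{-1/2}$ therefore proves it for $X_0$. ∎

### B.2. Optimal Preconditioning from Few Products

Sketching the diagonal of a smoothed eigenprojection is standard in fast semidefinite solvers; see Jambulapati et al. (2023). Our procedure is allowed to know $\Sigma$, which removes all dependence on $\kappa^*$.

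**Lemma 4.** *Let $1\le d\le k$. There is a randomized procedure that knows $\Sigma$ and accesses $S$ only through $T$ products $Sq$. It returns a positive diagonal $D$, a number $\hat\kappa$, and balanced $U,V\in\mathbb R^{p\times d}$. The columns of $\Sigma^{1/2}U$ and $\Sigma^{1/2}V$ lie in the span of the queries. For each fixed $S$ satisfying (5):*

*(i) With probability $1-o(1)$, $D\preceq M\preceq\hat\kappa D$ and $\hat\kappa\le(1+C\varepsilon)\kappa^*(M)$.*

*(ii) With probability at least $0.9$, $\operatorname{tr}U^TMU/\operatorname{tr}V^TMV\ge(1-Cd^{-1/2})\kappa^*(M)$.*

*Proof.* Truncating the Neumann series gives a polynomial $\pi$ of degree at most $C\log n$ with $1-\varepsilon\le s\pi(s)\le1$ on $[c,5]$. For diagonal $x$, put

$$A_+=e^{x/2}Me^{x/2},\qquad A_-=e^{-x/2}\Sigma^{-1/2}\pi(S)\Sigma^{-1/2}e^{-x/2}.$$

Then $(1-\varepsilon)A_+^{-1}\preceq A_-\preceq A_+^{-1}$. With $m=2\lceil\varepsilon^{-1}\log n\rceil$, define

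$$\varphi(x)=\tfrac1m\log\operatorname{tr}A_+^m+\tfrac1m\log\operatorname{tr}A_-^m,\qquad \rho_\pm=A_\pm^m/\operatorname{tr}A_\pm^m.$$

We have $|\varphi(x)-\log\kappa(A_+)|\le C\varepsilon$ and $\nabla\varphi=\operatorname{diag}(\rho_+-\rho_-)$. For $A\succ0$ and diagonal $h$, Hölder's inequality gives

$$\frac{d^2}{dt^2}\operatorname{tr}(Ae^{th})^m\Big|_{t=0}=m\sum_{l=0}^{m-1}\operatorname{tr}(A^lhA^{m-l}h)\le m^2\|h\|^2\operatorname{tr}A^m.$$

Hence $\varphi(x+h)\le\varphi(x)+\langle\nabla\varphi(x),h\rangle+m\|h\|^2$.

*Descent.* Start from the optimal scaling of $\Sigma$. By (5), $\varphi(x)-\inf\varphi\le C$ there. In each round compute $A_\pm^{m/2}\Omega$ for a fresh Gaussian $\Omega$ with $\lceil C\varepsilon^{-4}\log n\rceil$ columns. Except with probability $n^{-3}$, the squared row lengths estimate every $(A_\pm^m)_{jj}$ within a factor $1\pm\varepsilon^2/8$. This gives an estimate $\hat\nabla$ with $\|\hat\nabla-\nabla\varphi\|_1\le\varepsilon^2$.

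If $\|\hat\nabla\|_1>3\varepsilon^2$, take the step $h=-(\varepsilon^2/m)\operatorname{sign}\hat\nabla$, which lowers $\varphi$ by at least $\varepsilon^4/m$. Otherwise stop. The procedure stops within $Cm\varepsilon^{-4}$ rounds, with $\|\nabla\varphi\|_1\le4\varepsilon^2$. It has then used at most $C\varepsilon^{-10}\log^4n\le T/2$ products. A run that exceeds this budget is stopped with arbitrary output.

*Output.* The last round estimates $\operatorname{tr}A_\pm^m$, and hence both extreme eigenvalues of $A_+$ within a factor $1\pm C\varepsilon$. This yields a multiple $D$ of $e^{-x}$ and a number $\hat\kappa\le(1+C\varepsilon)\kappa(A_+)$ with $D\preceq M\preceq\hat\kappa D$. Hölder's inequality also gives

$$\operatorname{tr}A_+\rho_+\ge p^{-1/m}\lambda_{\max}(A_+),\qquad \operatorname{tr}A_+\rho_-\le\frac{\operatorname{tr}A_-^{m-1}}{\operatorname{tr}A_-^m}\le\frac{p^{1/m}}{1-\varepsilon}\lambda_{\min}(A_+).$$

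Draw $U_0,U,V$ as in Lemma 1. The quantities $\operatorname{tr}U_0^TA_+U_0$ and $\operatorname{tr}V^TA_+V$ have means $\operatorname{tr}A_+\rho_\pm$ and relative variance at most $2/d$. Also

$$\|A_+^{1/2}(U-U_0)\|_F\le\|A_+\|^{1/2}\|U-U_0\|_F.$$

So, with probability at least $0.95$,

$$\frac{\operatorname{tr}U^TA_+U}{\operatorname{tr}V^TA_+V}\ge(1-C\varepsilon-Cd^{-1/2})\,\kappa(A_+). \tag{8}$$

This calculation is valid for every $d$. Letting $d\to\infty$ and using (3) shows $\kappa(A_+)\le(1+C\varepsilon)\kappa^*(M)$, which proves (i).

For the given $d$, the pair $e^{x/2}U,e^{x/2}V$ satisfies (ii) by (8), since $\varepsilon\le d^{-1/2}$. Computing this pair up to a common scalar, and querying the columns of its images under $\Sigma^{1/2}$, takes fewer than $T/2$ further products. ∎

### B.3. Two Coupling Lemmas

By orthogonalizing and padding, we may assume that the procedure makes exactly $T$ orthonormal queries $q_1,\dots,q_T$. Put $P_t=I-\sum_{s\le t}q_sq_s^T$. The next lemma is an adaptive Bartlett decomposition. Conditioning of this kind appears in Bolthausen (2014) and, for Wishart matrices, in Braverman et al. (2020).

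**Lemma 5.** *The joint law of $S$ and the run of the procedure can be generated as follows. Let $\mathcal F_t$ be generated by the procedure's own randomness and $(g_s,\chi_s)_{s\le t}$. At step $t$, draw a Gaussian vector $g_t$ and a number $\chi_t>0$ with $n\chi_t^2\sim\chi^2_{n-t+1}$, independently of each other and of $\mathcal F_{t-1}$. Put*

$$\ell_t=\chi_tq_t+P_tg_t,$$

*and answer the query with $\sum_{s\le t}\ell_s\ell_s^Tq_t$. Finally, with $L=[\ell_1,\dots,\ell_T]$ and an independent $(n-T)\times p$ Gaussian $\bar G$, set*

$$S=LL^T+P_T\bar G^T\bar GP_T.$$

*Proof.* Suppose the part of $S$ that remains before step $t$ is $P_{t-1}G_t^TG_tP_{t-1}$, where $G_t$ is Gaussian with $n-t+1$ rows and is independent of the past. Rotate the rows so that $G_tq_t=\chi_te_1$. The matrix $G_tP_t$ is independent of $G_tq_t$, so this rotation preserves its law. The first row of the rotated $G_tP_{t-1}$ has the law of $\ell_t^T$, and the other rows give the same representation for step $t+1$. ∎

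**Lemma 6.** *Let $Y$ be $p\times d$ Gaussian and independent of a random element $\mathcal F$. Let $O$ be a random $d\times d$ orthogonal matrix, with arbitrary dependence on $Y$ and $\mathcal F$. On an extended probability space there is a Gaussian $\tilde Y$, independent of $\mathcal F$, with*

$$\mathbb E\|YO-\tilde Y\|_F\le Cd\sqrt{\log n/n}.$$

*Proof.* Round $O$ to a point $\bar O$ of a $1/n$-net $\mathcal N$ of the orthogonal group in operator norm, with $|\mathcal N|\le(3n)^{d^2}$. This costs $\mathbb E\|Y(O-\bar O)\|_F\le\sqrt d/n$. For every Borel set $E$,

$$\mathbb P(Y\bar O\in E\mid\mathcal F)\le\sum_{O'\in\mathcal N}\mathbb P(YO'\in E)=|\mathcal N|\,\mathbb P(Y\in E).$$

So the conditional law of $Y\bar O$ has relative entropy at most $\log|\mathcal N|$ with respect to the Gaussian law. Apply Talagrand's inequality conditionally on $\mathcal F$. ∎

### B.4. Proof of Theorem 1(b)

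Let $\mu$ be a median of $\kappa^*(M)$.

**The left inequality.** We may assume $k\ge4$. Run the procedure with $d=\lfloor k/4\rfloor$ in the representation of Lemma 5. Put $Q=[q_1,\dots,q_T]$ and $\Gamma=[g_1,\dots,g_T]$. The matrix $\Gamma$ is Gaussian. Since $g_t$ is independent of $q_1,\dots,q_t$,

$$\mathbb E\|L-Q-\Gamma\|_F\le CT/\sqrt n.$$

Let $\mathcal V\subset\operatorname{range}Q$ be spanned by the columns of $\Sigma^{1/2}U$ and $\Sigma^{1/2}V$. Choose $O\in\mathbb R^{T\times k}$ with orthonormal columns whose range contains $Q^T\mathcal V+\Gamma^T\mathcal V$, a space of dimension at most $4d$. Put $\Xi=QO$. Then $\mathcal V\subset\operatorname{range}\Xi$, and for $u\in\mathcal V$,

$$|(\Xi+\Gamma O)^Tu|=|(Q+\Gamma)^Tu|,\qquad u^TSu=|L^Tu|^2.$$

Complete $O$ to an orthogonal matrix and apply Lemma 6. This gives a Gaussian $H$ with $\mathbb E\|H-\Gamma O\|_F\le CT\sqrt{\log n/n}=o(\varepsilon)$. By (5), with probability $1-o(1)$,

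$$|(\Xi+H)^Tu|^2=(1+O(\varepsilon))\,u^TSu\qquad\text{for all }u\in\mathcal V.$$

Pad $U$ and $V$ with zero columns. Lemma 4(ii) now gives $\mathcal K(\Sigma,H)\ge(1-Ck^{-1/2})\mu$ with probability greater than $1/2$. The median $\kappa^*_{n,k}(\Sigma)$ therefore satisfies the same bound.

**The right inequality.** Start from a $p\times k$ Gaussian matrix $H_0$, independent of the procedure's randomness. Choose a feasible triple $(\Xi_0,U,V)$ as a function of $H_0$, attaining at least $(1-\varepsilon)\mathcal K(\Sigma,H_0)$ whenever $\|H_0\|<1$. The choice can be made measurably from a countable dense set of triples. Let $\mathcal V=\operatorname{range}\Xi_0$.

*Step 1: answering the queries.* We generate the run as in Lemma 5 while maintaining $p\times k$ matrices $H_t,\Xi_t$ with two properties:

- $H_t$ is Gaussian and independent of $\mathcal F_t$.
- $\Xi_t$ has orthonormal columns, and $P_t\mathcal V\subset\operatorname{range}\Xi_t\subset\operatorname{range}P_t$.

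The matrix $\Xi_t$ may depend on both $H_t$ and $\mathcal F_t$.

The query $q_t$ is $\mathcal F_{t-1}$-measurable. Choose a unit vector $j\in\operatorname{range}P_{t-1}$, orthogonal to $\Xi_{t-1}$, with $q_t\in\operatorname{range}[j,\Xi_{t-1}]$. This is possible because $k+T<p$. Then choose an orthogonal matrix $O_t$ such that

$$[j,\Xi_{t-1}]\,O_t=[q_t,\Xi_t].$$

This equation defines $\Xi_t$.

Draw a Gaussian vector $h$ independent of everything so far. By Lemma 6 there is a Gaussian matrix $[g_t,H_t]$, independent of $\mathcal F_{t-1}$, such that

$$E_t=[h,H_{t-1}]\,O_t-[g_t,H_t]\qquad\text{satisfies}\qquad\mathbb E\|E_t\|_F\le Ck\sqrt{\log n/n}.$$

Draw $\chi_t$ independently, and answer the query using $(g_t,\chi_t)$. Both properties persist, and the run has exactly the law described in Lemma 5.

*Step 2: the quadratic form is nearly preserved.* For $u\in\mathcal V$, define

$$\Phi_t(u)=\sum_{s\le t}(\ell_s^Tu)^2+|(\Xi_t+H_t)^TP_tu|^2.$$

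Let $w=P_{t-1}u=P_tu+(q_t^Tu)q_t$. Since $w\in\operatorname{range}\Xi_{t-1}$, we have $j^Tw=0$. Add the two displayed equations of Step 1, transpose, and apply the result to $w$:

$$O_t^T\begin{pmatrix}h^Tw\\(\Xi_{t-1}+H_{t-1})^Tw\end{pmatrix}=\begin{pmatrix}\ell_t^Tu\\(\Xi_t+H_t)^TP_tu\end{pmatrix}+(q_t^Tu)\begin{pmatrix}1-\chi_t+g_t^Tq_t\\H_t^Tq_t\end{pmatrix}+E_t^Tw.$$

It follows that $|\Phi_t(u)^{1/2}-\Phi_{t-1}(u)^{1/2}|\le e_t|u|$, where

$$e_t=|\Xi_{t-1}^Th|+|1-\chi_t|+|[g_t,H_t]^Tq_t|+\|E_t\|.$$

Here $h$ is independent of $\Xi_{t-1}$, and $[g_t,H_t]$ is independent of $q_t$. Therefore

$$\mathbb E\sum_te_t\le CTk\sqrt{\log n/n}=o(\varepsilon).$$

On (5) we also have $\Phi_0(u)\ge(1-\|H_0\|)^2|u|^2\ge c|u|^2$. So with probability $1-o(1)$,

$$\Phi_T(u)=(1+O(\varepsilon))\,\Phi_0(u)\quad\text{and}\quad\Phi_0(u)\ge c|u|^2\qquad\text{for all }u\in\mathcal V. \tag{9}$$

*Step 3: the preconditioner controls the form.* Complete the run to $S=LL^T+W$, where $W=P_T\bar G^T\bar GP_T$ with a fresh $\bar G$. Put $B=\Sigma^{-1/2}D\Sigma^{-1/2}$. By Lemma 4(i) and concentration, the event

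$$S\succeq cI,\qquad B\preceq S\preceq\hat\kappa B,\qquad\hat\kappa\le(1+C\varepsilon)\mu$$

has probability $1-o(1)$. Hence, with probability $1-o(1)$, its conditional probability given $\mathcal F_T$ is at least $1/2$.

Fix such a history. It determines $L$, $P_T$, $B$ and $\hat\kappa$, and thus the matrices

$$Z_+=(1+C\varepsilon)\hat\kappa B-LL^T,\qquad Z_-=(1-C\varepsilon)B-LL^T.$$

On the event above, $\sigma(Z_\sigma-W)\succeq C\varepsilon S\succeq3\varepsilon I$ for both signs. Lemma 3 provides certificates for $(Z_\pm,P_T)$. Since $H_T$ is independent of $\mathcal F_T$, Lemma 2 applies to it.

For $u\in\mathcal V$ we have $|\Xi_T^TP_Tu|=|P_Tu|$. Hence $|(\Xi_T+H_T)^TP_Tu|=|P_Tu|+b$ for some $|b|\le|H_T^TP_Tu|$. Lemma 2 therefore gives, with probability $1-o(1)$,

$$(1-C\varepsilon)u^TBu-\varepsilon|u|^2\le\Phi_T(u)\le(1+C\varepsilon)\hat\kappa\,u^TBu+\varepsilon|u|^2.$$

Combining this with (9), we obtain

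$$(1-C\varepsilon)\,u^TBu\le|(\Xi_0+H_0)^Tu|^2\le(1+C\varepsilon)\,\mu\,u^TBu\qquad\text{for all }u\in\mathcal V.$$

Sum the upper bound over the columns of $\Sigma^{1/2}U$ and the lower bound over those of $\Sigma^{1/2}V$. Balance gives $\operatorname{tr}U^TDU=\operatorname{tr}V^TDV$. Thus $\mathcal K(\Sigma,H_0)\le(1+C\varepsilon)\mu$ with probability $1-o(1)$, and so $\kappa^*_{n,k}(\Sigma)\le(1+C\varepsilon)\mu$. ∎

## Appendix C: Proof of the Sub-Gaussian Bound

We weight the sample by a population resolvent, as Reiß and Wahl (2020) do for covariance eigenvalues, and we treat the sample diagonal in the same way.

We use Theorem 1 of Zhivotovskiy (2024). Let $M_i\succeq0$ be i.i.d. with mean $\bar M$, and suppose $\|v^TM_iv\|_{\psi_1}\le CK^2v^T\bar Mv$ for all $v$. If $n\ge4\operatorname{tr}\bar M/\|\bar M\|+t$, then with probability at least $1-2e^{-t}$,

$$\Big\|\frac1n\sum_iM_i-\bar M\Big\|\le CK^2\sqrt{\|\bar M\|\,(\operatorname{tr}\bar M+t\|\bar M\|)/n}. \tag{10}$$

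**Upper bounds.** Let $A$ be a deterministic diagonal rescaling of $\Sigma$. Let $x_i$ be the correspondingly rescaled rows, and put $\hat A=\frac1n\sum_ix_ix_i^T$. For column normalization take $A=R$ and $\hat D=\operatorname{diag}\hat A$. Otherwise take $\hat D=I$.

Put $s=\log(\kappa_N(A)/\kappa(A))$, which is at most $\log9$ by (2). Since $\lambda_+\le e^sa_1$ and $\lambda_-\ge e^{-s}a_p$, Definition 1 gives

$$\omega_+\le e^sa_1,\qquad \omega_-\ge e^{-s}a_p,\qquad \sum_j\frac{a_j}{|\omega_\pm-a_j|}\le CNs.$$

The sum for $\omega_-$ is at least $p$, so also $p\le CNs$.

Set $\eta=(s+\delta)/2$, $z_+=e^\eta a_1$ and $z_-=e^{-\eta}a_p$. Then $|z_\pm-a_j|\ge|\omega_\pm-a_j|/C$ for every $j$. For $z=z_\pm$ and $W=|zI-A|^{-1}$, it follows that

$$\operatorname{tr}WA+z\operatorname{tr}W\le CNs,\qquad \|WA\|+z\|W\|\le C/\eta.$$

Apply (10) to $W^{1/2}x_ix_i^TW^{1/2}$. For column normalization, apply it also to $zW^{1/2}\operatorname{diag}(x_ix_i^T)W^{1/2}$, whose $\psi_1$ condition follows from the triangle inequality. Each deviation is at most

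$$CK^2\sqrt{(Ns/\eta+t/\eta^2)/n}\le CK^2\sqrt{N/n}\le\tfrac12,$$

provided the constant $c$ in $N$ is small. Since $W^{1/2}|zI-A|W^{1/2}=I$, we conclude that $z_-\hat D\preceq\hat A\preceq z_+\hat D$. Therefore

$$\kappa(\hat D^{-1/2}\hat A\hat D^{-1/2})\le e^{2\eta}\kappa(A)=e^\delta\kappa_N(A).$$

Taking $A=\Sigma$, $A=R$ and a minimizer of $\kappa_N(D\Sigma D)$ proves the three upper bounds.

**Lower bounds.** For each fixed nonzero $Y\succeq0$, Bernstein's inequality puts $\operatorname{tr}Y\hat A/\operatorname{tr}YA$ in $[e^{-\delta/8},e^{\delta/8}]$, except with probability $2e^{-t}$. If $u,v$ are the extreme unit eigenvectors of $A$, then

$$\kappa(\hat D^{-1/2}\hat A\hat D^{-1/2})\ge\frac{u^T\hat Au}{u^T\hat Du}\cdot\frac{v^T\hat Dv}{v^T\hat Av}.$$

Applying the Bernstein estimate to $uu^T$, $vv^T$ and their diagonal parts gives the first two lower bounds. For the third, apply it to $UU^T$ and $VV^T$, where $U,V$ attain (3) for $\Sigma$ within a factor $e^{-\delta/2}$. ∎
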